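# Expectile Regression With Independently Missing Covariates: The Exact Minimax Order of the Gain Over Complete-Case Weighting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Weighted expectile regression discards the incomplete covariate vector of a record as soon as one entry is missing. We determine how much can be gained by using the remaining entries. Suppose that each of $q$ covariates is recorded independently with known probability $\alpha$, the design is bounded and nondegenerate, the coefficients lie in a fixed Euclidean ball, and the errors have bounded second moment. Let the sample size $N$ tend to infinity with $q$ fixed and large. Complete-case weighting then has worst-case total variance of order $q\alpha^{-q}/N$. At every expectile level other than $1/2$, we prove that the minimax squared error is of exact order $\alpha^{-q}/(N\log^2q)$. Thus a factor $q\log^2q$ can be gained, and no augmentation or imputation method can gain more. For binary covariates the factor is $q^2$. If the errors are independent of the covariates, the two factors become $q^2\log^2q$ and $q^3$. A one-pass distributed algorithm attains all four orders.

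**INDEX TERMS** Expectile regression, logarithmic integral, minimax lower bound, missing covariates, stochastic approximation.

## I. INTRODUCTION

Large surveys contain many items, and few respondents answer all of them. If each of $q$ items is answered independently with probability $\alpha$, only a fraction $\alpha^q$ of the records is complete. It is therefore important to know how much information the other records carry.

Expectile regression was introduced by Newey and Powell [11] for data with heterogeneous errors. Its loss $|\tau-I(u\le0)|u^2$, $\tau\in(0,1)$, has derivative

$$\psi_\tau(u)=u+\lambda|u|,\qquad \lambda=2\tau-1.\tag{1.1}$$

Pan, Liu and Cai [12] studied distributed expectile regression with covariates missing at random. They weight the complete records by inverse probabilities, and they suggest augmentation and imputation as ways of using partial information when many records are incomplete.

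Several results bear on that suggestion. Robins *et al.* [15] characterized efficient augmented estimators, but for nonmonotone missingness the characterization is implicit. For least squares, pairs of observed entries suffice, and there is no exponential cost [3], [9]. Bullins *et al.* [1] showed that regression with absolute loss has a precision limit when only a limited number of attributes per record can be seen. Caramanis *et al.* [2] obtained exponential lower bounds for linear regression when part of the missingness is nonignorable. The closest work is that of Ray Choudhury *et al.* [14], who treat logistic regression with independently missing entries. They insert an unbiased estimating function into projected stochastic approximation, improve on complete-case analysis, and prove minimax lower bounds. Their response law is parametric. Here the error law is unknown and the score has a kink.

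In this paper, we find the order in $q$ of the smallest attainable coefficient of $1/N$ in the worst-case squared error, including its polynomial and logarithmic factors. The setting is independent missingness with bounded covariates, coefficients and error variance. To our knowledge, this order was not known at any level $\tau\ne1/2$. The factor $\alpha^{-q}$ turns out to be unavoidable, even in arbitrarily small neighborhoods of a Gaussian linear model.

The main new tool is an unbiased estimator of the absolute value of a partly observed sum. It uses some entries to predict the Fourier phases of others. The prediction fails only where the empirical characteristic function of the entries is small, and the classical logarithmic integral [5] bounds that set of frequencies. Product estimators of exponentials were used by Goel *et al.* [7], and complex analysis was applied to erasures by Polyanskiy *et al.* [13]. We also borrow Ingham's convolutions of narrow uniform laws [8] and, for binary covariates, the type of Fourier estimate used by Esseen [4].

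Section 2 describes the model and the estimating function. Section 3 states the lower and upper bounds. Section 4 gives the algorithm, Section 5 compares it with complete-case weighting, and Section 6 concludes. All proofs are in the Appendix.

## II. DESIGN AND ESTIMATION

Consider $N$ independent records, stored on $K$ machines, from the model

$$Y=X^{\mathrm T}\beta_0+\epsilon,\qquad X=(W^{\mathrm T},T^{\mathrm T})^{\mathrm T}\in[-1,1]^d,\quad d=p+q,\tag{2.1}$$

where $\|\beta_0\|\le B$, $\mathrm E\epsilon^2\le\sigma^2$, and $\|\cdot\|$ is the Euclidean norm. The response and $W\in\mathbb R^p$ are always observed, and $W_1=1$. The entry $T_j$ is observed when $R_j=1$. Given $(X,Y)$, the indicators are independent, with

$$P(R_j=1\mid X,Y)=\alpha_j(Y,W)\ge\alpha,\qquad j=1,\dots,q,\tag{2.2}$$

for a known $\alpha\in(0,1)$. The case $\alpha_j\equiv\alpha$ belongs to the selection model of [12], with zero logistic slopes.

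If the functions $\alpha_j$ are known, we keep each observed entry with probability $\alpha/\alpha_j(Y,W)$. After this thinning, the $R_j$ are independent Bernoulli($\alpha$) variables, independent of $(X,Y)$. We assume that this has been done, and write $\omega=(1-\alpha)/\alpha$.

We first estimate $|y-\sum_{j=1}^mz_j|$, where $y$ is known, $m$ is even, and $z_j\in[-1,1]$ is observed when $R_j=1$. Put $w_j=e^{-\mathrm itz_j}$. Given guesses $g_j=g_j(t)$ of these phases, define

$$Z(t)=e^{\mathrm ity}\prod_{j=1}^m\Big\{g_j+\frac{R_j}{\alpha}(w_j-g_j)\Big\}.\tag{2.3}$$

Zero guesses give complete-case weighting. We choose them as follows.

(a) For $|t|\le1/2$, take $g_j=1$.

(b) For $t>1/2$, split the indices into consecutive pairs. Independent fair coins place one member of each pair in a set $J$. Take $g_j=0$ for $j\in J$, and for $j\notin J$ take one eighth of the average of $\{w_l:l\in J\}$. If an entry in $J$ is missing, then $Z(t)=0$, so $Z(t)$ is always computable.

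(b′) For binary covariates, meaning $T\in\{-1,1\}^q$, the values $|z_j|$ used below are known. We then replace (b) by $g_j=\cos(tz_j)$.

In view of the identity

$$|u|=\frac2\pi\int_0^\infty\frac{1-\cos tu}{t^2}\,dt,\tag{2.4}$$

our estimator is

$$\widehat H=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}Z(t)}{t^2}\,dt.\tag{2.5}$$

Now let $q\ge4$, $\|\beta\|\le B'=2B+\sigma$ and $l\in\{1,\dots,d\}$. Put $b=2B'/\sqrt q$ and $m=2\lfloor q/4\rfloor$. At most $q/4$ coefficients exceed $b$ in absolute value. We can therefore let $S$ consist of the first $m$ indices $j\le q$ with $|\beta_{p+j}|\le b$ and $p+j\ne l$. Apply (2.5) to

$$z_j=\beta_{p+j}T_j/b\quad(j\in S),\qquad y=(Y-X^{\mathrm T}\beta)/b+\sum_{j\in S}z_j.$$

The number $y$ does not involve the entries in $S$. Let $\widetilde X$ be $X$ with each $T_j$ replaced by $R_jT_j/\alpha$, and set

$$a_l(\beta)=bX_l\widehat H\prod_{j\notin S}\frac{R_j}\alpha,\qquad s_l(\beta)=\widetilde X_l\Big(Y-\beta_lX_l-\sum_{j\ne l}\beta_j\widetilde X_j\Big).\tag{2.6}$$

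Both quantities vanish whenever they would require a missing entry. The proposed estimating function is $U(\beta)=s(\beta)+\lambda a(\beta)$.

## III. ASYMPTOTIC PROPERTIES

Fix $\tau,\alpha\in(0,1)$, $p\ge1$, $B,\sigma>0$ and $\mu\in(0,1/2]$. The positive constants $c,C,q_0$ depend only on these quantities. We use the following conditions.

(C1) $X\in[-1,1]^d$, $\mathrm E[XX^{\mathrm T}]\succeq\mu I$ and $\|\beta_0\|\le B$.

(C2) $\mathrm E[\psi_\tau(\epsilon)\mid X]=0$ and $\mathrm E\epsilon^2\le\sigma^2$.

We consider four classes $\mathcal P$. Each consists of all laws satisfying (C1) and (C2), with or without two further restrictions. The covariates $T$ are either general or binary. The errors are either *heterogeneous*, meaning unrestricted, or *homogeneous*, meaning independent of $X$. Define

$$L_q=\begin{cases}\log^2q,&\text{general covariates},\\ q,&\text{binary covariates},\end{cases}\qquad v_q=\begin{cases}\alpha^{-q}/L_q,&\text{heterogeneous errors},\\ \alpha^{-q}/(qL_q),&\text{homogeneous errors}.\end{cases}$$

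**Theorem 1:** *Let $\tau\ne1/2$ and $\alpha_j\equiv\alpha$. For each of the four classes and every $q\ge q_0$,*

$$\liminf_{N\to\infty}\ N\inf_{\widetilde\beta}\sup_{\mathcal P}\mathrm E\|\widetilde\beta-\beta_0\|^2\ge c\,v_q,$$

*where the infimum is over all estimators based on the pooled observed data.*

**Theorem 2:** *Suppose that (2.2) holds with known $\alpha_j$. For each of the four classes, all $q\ge4$ and all $N\ge2$, the estimator of Algorithm 1 satisfies*

$$N\sup_{\mathcal P}\mathrm E\|\widehat\beta-\beta_0\|^2\le C\,v_q.$$

The probabilities may also be estimated. Let $\widehat\alpha_j\in[\alpha,1]$ be fitted on half of the sample. Put $\eta=\max_j\sup|\alpha_j/\widehat\alpha_j-1|$, with the supremum over the support of $(Y,W)$.

**Theorem 3:** *Let $q\ge4$, and run Algorithm 1 on the other half of the sample, thinning with $\widehat\alpha_j$. On any subclass of $\mathcal P$ on which $\mathrm E\eta^4\le A/N^2$ for all $N$,*

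$$\limsup_{N\to\infty}\ N\sup\mathrm E\|\widehat\beta-\beta_0\|^2\le C(v_q+q^5\sqrt A).$$

*Remark 1:* The second term is negligible if $A$ is polynomial in $q$. For example, consider logistic models with predictors in a fixed bounded set, a uniformly nonsingular second-moment matrix and a fixed compact convex parameter set. Outside an exponentially unlikely event the log-likelihood is strongly concave, so the error of the constrained MLE is at most a multiple of the average score. This gives $A=O(q)$.

*Remark 2:* Theorem 1 holds even if the covariate law is known. For binary covariates, its proof uses only arbitrarily small perturbations of a model with independent signs as covariates and normal errors whose variance does not depend on $q$.

*Remark 3:* The restriction $\tau\ne1/2$ is necessary. At $\tau=1/2$ we have $U=s$, and the proof of Theorem 2 bounds the risk by $Cq^2/N$.

## IV. DISTRIBUTED ALGORITHM

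As in [14], we solve the estimating equation by projected stochastic approximation [10]. Put $\kappa=(1-|\lambda|)\mu$. For an estimating function $V$ and a compact convex set $\Theta$ with Euclidean projection $\Pi_\Theta$, the recursion is

$$\theta^{(0)}=0,\qquad\theta^{(i)}=\Pi_\Theta\Big[\theta^{(i-1)}+\frac{2}{\kappa(i+1)}V^{(i)}(\theta^{(i-1)})\Big].\tag{4.1}$$

Here $V^{(i)}$ is computed from the $i$th record, with fresh coins.

**Algorithm 1** One-Pass Expectile Regression With Partially Observed Covariates

1. Thin the observed entries on each machine.
2. For heterogeneous errors, run (4.1) on all records with $V=U$ and $\Theta=\{\|\beta\|\le B\}$. Return the last iterate.
3. For homogeneous errors, use two stages.
   - Run (4.1) on the first $\lfloor N/2\rfloor$ records with $V=s$ and $\Theta=\{\|\beta\|\le B+\sigma\}$. Let $\overline\beta_{-1}$ be the last iterate without its intercept.
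   - Run (4.1) on the remaining records with $V(\theta)=U_1(\theta,\overline\beta_{-1})$ and $\Theta=[-B,B]$. Return the last iterate as the intercept and $\overline\beta_{-1}$ as the slopes.

The machines work in turn, and each sends $O(d)$ numbers to the next. The output does not depend on $K$.

## V. COMPARISON WITH COMPLETE-CASE WEIGHTING

Let $\alpha_j\equiv\alpha$. The weighted complete-case score has covariance $\Sigma_0=\alpha^{-q}\mathrm E[XX^{\mathrm T}\psi_\tau^2(\epsilon)]$. Under (C1) and (C2), the resulting sandwich covariance has trace at most $Cq\alpha^{-q}$.

This order is reached in the normal model of Remark 2, which belongs to all four classes. There $\mathrm E[XX^{\mathrm T}]=I$, and $\Sigma_0$ is a constant multiple of $\alpha^{-q}I$. Estimating the weights subtracts from $\Sigma_0$ a matrix of rank at most $p+1$ [12, Remark 1], which leaves at least $q-1$ eigenvalues unchanged. Table 1 compares this with Theorems 1 and 2.

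**TABLE 1.** Orders of the worst-case coefficient of $1/N$ for $\tau\ne1/2$ and large $q$.

| Covariates | Errors | Complete-case weighting | Minimax | Gain |
|---|---|---|---|---|
| General | Heterogeneous | $q\alpha^{-q}$ | $\alpha^{-q}/\log^2q$ | $q\log^2q$ |
| General | Homogeneous | $q\alpha^{-q}$ | $\alpha^{-q}/(q\log^2q)$ | $q^2\log^2q$ |
| Binary | Heterogeneous | $q\alpha^{-q}$ | $\alpha^{-q}/q$ | $q^2$ |
| Binary | Homogeneous | $q\alpha^{-q}$ | $\alpha^{-q}/q^2$ | $q^3$ |

## VI. DISCUSSION

Under independent missingness, partially observed records improve weighted expectile regression by a factor that grows with $q$. Away from the mean, they cannot remove its exponential dependence on $q$. The obstacle is the term $\lambda|u|$ in (1.1), whose high frequencies are visible only in nearly complete records.

These are worst-case statements with unspecified constants, and we make no claim about performance at small $q$. We have not analyzed the numerical evaluation of (2.5). The leading constants in Table 1, and the corresponding orders for dependent missingness indicators, remain open.

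## APPENDIX

We write $\psi=\psi_\tau$, $\|Z\|_{L^2}=(\mathrm E|Z|^2)^{1/2}$ for random variables, and $\|f\|_1=\int|f|$ for functions. The function $\psi$ is positively homogeneous, and its slopes lie in $[1-|\lambda|,2]$.

**Lemma 1:** *Let $\nu$ be a symmetric law on $[-1,1]$ with variance at least $1/2$, supported on $\{-1,1\}$ if the class is binary. Let $f$ be a positive density with $\int\psi f=0$ and $\int u^2f\le A_0q$. Let $|D|\le f$, $\int D=0$ and $\Delta=\int\psi D\ne0$. Define*

$$\chi_\ell=\int\frac{(D*\nu^{*\ell})^2}{f*\nu^{*\ell}},\qquad\mathcal J=\sum_{\ell=0}^{q-1}\binom{q-1}\ell\alpha^{q-1-\ell}(1-\alpha)^\ell\chi_\ell,$$

*and $b_0=\min(B,\sigma/\sqrt{A_0})/(2\sqrt q)$. Then the limit inferior in Theorem 1 is at least $b_0^2\Delta^2/(4\mathcal J)$ for homogeneous errors, and at least $q$ times this for heterogeneous errors.*

*Proof of Lemma 1:* For $v$ near zero, define

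$$h(v)=-\frac{\int\psi(u-v)f(u)\,du}{\int\psi(u-v)D(u)\,du}.$$

This function is continuously differentiable, with $h(0)=0$ and $|h'(0)|\le2/|\Delta|$. For small $v$, the function $f+h(v)D$ is a density with $\tau$-expectile $v$.

Let the $T_j$ be independent with law $\nu$, and let the nonconstant entries of $W$ be further independent signs. Put $T_0=1$ and $v=\sum_{j=0}^q\theta_jT_j$. Given $X$, draw $u$ from $f+h(v)D$, and set

$$Y=b_0\Big(\sum_{j=1}^qT_j+u\Big).$$

The conditional expectile of $Y$ is linear, with intercept $b_0\theta_0$ and coefficient $b_0(1+\theta_j)$ for $T_j$. At $\theta=0$ we have $\|\beta_0\|\le B/2$ and $\mathrm E\epsilon^2\le\sigma^2/4$. Hence (C1) and (C2) hold for all small $\theta$. If only $\theta_0$ varies, the errors are homogeneous.

The likelihood ratio of an observed record with respect to $\theta=0$ is the conditional expectation of $1+h(v)D(u)/f(u)$ given that record. Near $\theta=0$ it is bounded away from zero, and its derivatives in $\theta$ are bounded and continuous. The Fisher information $I(\theta)$ is therefore continuous.

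Revealing an additional covariate can only increase information. To bound $I_{jj}(0)$, reveal $T_j$, or $T_1$ if $j=0$. Suppose that $\ell$ of the other $q-1$ entries are missing. Subtracting the observed entries from $Y/b_0$ leaves a variable $x$ with density $f*\nu^{*\ell}$, and the score for $\theta_j$ is

$$h'(0)\,T_j\,\frac{(D*\nu^{*\ell})(x)}{(f*\nu^{*\ell})(x)}.$$

Thus $I_{jj}(0)\le4\mathcal J/\Delta^2$ for $j=0,\dots,q$.

Give the varying coordinates independent priors on a small interval around zero, with a smooth density that vanishes at the endpoints and has finite Fisher information $I_*$. The van Trees inequality [6], applied conditionally on the other coordinates, bounds the Bayes squared error for $\theta_j$ below by

$$\frac1{N\sup_\theta I_{jj}(\theta)+I_*}.$$

Multiply by $Nb_0^2$ and sum over the varying coordinates. Letting $N\to\infty$ and then shrinking the interval proves the lemma. ∎

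**Lemma 2:** *Let $\lambda\ne0$ and $q\ge q_0$. For both types of covariates, the objects in Lemma 1 can be chosen so that $A_0\le C$, $\mathcal J\le C\alpha^q$ and $\Delta^2\ge c/L_q$.*

*Proof of Lemma 2: General covariates.* Let $f_1$ be the $t(10)$ density, translated to have $\tau$-expectile zero. Let $D_1$ be a nonzero even Schwartz function whose Fourier transform is nonpositive and vanishes on $[-1,1]$. Scale it so that $|D_1|\le f_1$. Then $\int D_1=\int uD_1=0$, and (2.4) gives $\int|u|D_1>0$.

Let $\Phi$ be the probability density proportional to $\{\sin(u/4)/u\}^4$. Its Fourier transform is supported in $[-1,1]$, and $M_0=\int|u|\Phi<\infty$. Put

$$k=\lceil\log_2q\rceil,\qquad\Lambda=8M_0k,\qquad f(u)=\Lambda f_1(\Lambda u),\qquad D(u)=\Lambda D_1(\Lambda u).$$

The second moment of $f$ is bounded, and $|\Delta|=|\lambda|\Lambda^{-1}\int|u|D_1\ge c/\log q$.

Let $\upsilon$ be the uniform density on $[-1/(4k),1/(4k)]$. Let $\nu$ be the convolution of $\upsilon^{*k}$ with the uniform law on $\{-3/4,3/4\}$. It is supported in $[-1,1]$ and has variance at least $9/16$.

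Suppose that $\phi$ is integrable and its Fourier transform vanishes on $[-\Lambda,\Lambda]$. With $\Phi_\Lambda(u)=\Lambda\Phi(\Lambda u)$, we have $\phi*\Phi_\Lambda=0$. Since $\|\upsilon-\upsilon(\cdot-x)\|_1\le4k|x|$,

$$\|\phi*\upsilon\|_1=\|\phi*(\upsilon-\upsilon*\Phi_\Lambda)\|_1\le\frac{4kM_0}\Lambda\|\phi\|_1=\frac12\|\phi\|_1.$$

Convolution preserves the vanishing of the transform, so this inequality can be iterated. Because $|D*\nu^{*\ell}|\le f*\nu^{*\ell}$, we get

$$\chi_\ell\le\|D*\nu^{*\ell}\|_1\le2^{-k\ell}\le q^{-\ell}.$$

Consequently $\mathcal J\le\{\alpha+(1-\alpha)/q\}^{q-1}\le e^\omega\alpha^{q-1}$.

*Binary covariates.* Let $\nu$ be uniform on $\{-1,1\}$. Let $f$ be the normal density with variance $\varsigma^2=2\omega q$ and $\tau$-expectile zero. Its second moment is a constant multiple of $q$. Put

$$D_0(u)=f(u)\cos(\pi u/2),\qquad\gamma=\int D_0,\qquad D=(D_0-\gamma f)/2.$$

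Then $|D|\le f$ and $\int D=0$. Since $\omega\ge\log(1/\alpha)$, we have $\gamma^2\le e^{-\pi^2\varsigma^2/4}\le\alpha^q$.

Now let $\upsilon$ be the uniform density on $[-1,1]$. For smooth $\phi$, convolution with $\nu$ sends $e^{\mathrm i\pi u/2}\phi(u)$ to $\mathrm ie^{\mathrm i\pi u/2}(\phi'*\upsilon)(u)$. Hence

$$|D_0*\nu^{*\ell}|\le|f^{(\ell)}*\upsilon^{*\ell}|.\tag{A.1}$$

With $x=-f'(u)/f(u)$, we have $(f*\nu)(u)=e^{-1/(2\varsigma^2)}f(u)\cosh x$ and $(f*\upsilon)(u)\le f(u)\cosh x$. Replacing one factor at a time gives, for $\ell\le q$,

$$f*\nu^{*\ell}\ge e^{-\ell/(2\varsigma^2)}f*\upsilon^{*\ell}\ge e^{-1/(4\omega)}f*\upsilon^{*\ell}.\tag{A.2}$$

By the Cauchy–Schwarz inequality and the formula for the norm of a Hermite polynomial,

$$\int\frac{(f^{(\ell)}*\upsilon^{*\ell})^2}{f*\upsilon^{*\ell}}\le\int\frac{(f^{(\ell)})^2}f=\frac{\ell!}{\varsigma^{2\ell}}.$$

Together with (A.1) and (A.2), this gives $\chi_\ell\le C\,\ell!\,\varsigma^{-2\ell}+\gamma^2$. Therefore

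$$\mathcal J\le C\alpha^{q-1}\sum_{\ell\ge0}(q\omega/\varsigma^2)^\ell+\gamma^2\le C\alpha^q.$$

Finally, $2\Delta=\int\phi(u)\cos(\pi u/2)\,du$ with $\phi=\psi f$. By homogeneity, $\phi(u)=\phi_1(u/\varsigma)$ for a function $\phi_1$ depending only on $\tau$. The function $\phi$ is continuous, and $\phi'$ jumps by $2\lambda f(0)$ at zero. Its piecewise second derivative $\phi''$ has total variation at most $C\varsigma^{-2}$. Two integrations by parts give

$$2\Delta=-\frac4{\pi^2}\Big\{2\lambda f(0)+\int\phi''(u)\cos(\pi u/2)\,du\Big\},$$

and a third bounds the last integral by $C\varsigma^{-2}$. Since $\varsigma f(0)$ is a positive constant, $|\Delta|\ge c/\sqrt q$ for $q\ge q_0$. ∎

**Lemma 3:** *For $z\in[-1,1]^m$, the function $\varphi(t)=m^{-1}\sum_je^{-\mathrm itz_j}$ satisfies*

$$\int_0^\infty\frac{-\log|\varphi(t)|}{t^2}\,dt\le\pi.$$

*Proof of Lemma 3:* The entire function $F(\zeta)=e^{\mathrm i\zeta}\varphi(\zeta)$ is bounded by one in the upper half-plane, and $F(\mathrm ix)\ge e^{-2x}$ for $x>0$. The Poisson inequality for bounded analytic functions [5, Ch. II] states that

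$$\log|F(\mathrm ix)|\le\frac1\pi\int_{-\infty}^\infty\frac{x\log|F(t)|}{t^2+x^2}\,dt.$$

As $|F(t)|=|\varphi(t)|$ is even, it follows that $\int_0^\infty-\log|\varphi(t)|\,(t^2+x^2)^{-1}dt\le\pi$. Let $x\downarrow0$ and apply monotone convergence. ∎

**Lemma 4:** *For fixed $y$ and $z$ and even $m\ge2$, the estimator (2.5) satisfies*

$$\mathrm E\widehat H=\Big|y-\sum_jz_j\Big|,\qquad\mathrm E\widehat H^2\le C\alpha^{-m}\big\{L_m^{-1}+(y^2+m^2)e^{-cm}\big\},$$

*where $L_m=\log^2m$ under rule (b) and $L_m=m$ under rule (b′).*

*Proof of Lemma 4:* Given the coins, the guesses are fixed numbers. The factors in (2.3) are then independent, with means $w_j$ and second moments $1+\omega|w_j-g_j|^2$. In particular, $\mathrm EZ(t)=e^{\mathrm it(y-\sum z_j)}$.

For each of the finitely many outcomes, $Z$ is bounded, and near zero $\operatorname{Re}Z$ is smooth and even with $Z(0)=1$. So (2.5) converges absolutely, and unbiasedness follows from (2.4). We bound the second moment by Minkowski's integral inequality.

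*Low frequencies.* For $|t|\le1/2$, each factor has second moment at most $\varrho=1+\omega/4$. Its first two derivatives have $L^2$ norm at most $\alpha^{-1/2}$. With $M=|y|+m\alpha^{-1/2}$, the product rule gives $\|Z''(t)\|_{L^2}\le M^2\varrho^{m/2}$. By Taylor's formula,

$$\int_0^{1/2}\frac{\|1-\operatorname{Re}Z(t)\|_{L^2}}{t^2}\,dt\le\varrho^{m/2}\int_0^\infty\min\Big(\frac{M^2}2,\frac2{t^2}\Big)dt=2M\varrho^{m/2}.$$

Since $\alpha\varrho=(1+3\alpha)/4<1$, this is covered by the second term of the stated bound. The same is true of $\int_{1/2}^\infty t^{-2}dt=2$. It remains to prove

$$\int_{1/2}^\infty\frac{\|Z(t)\|_{L^2}}{t^2}\,dt\le C\alpha^{-m/2}L_m^{-1/2}.\tag{A.3}$$

*High frequencies under rule (b).* Put $r=m/2$. The averages of $w_j$ over $J$ and over its complement are $\varphi+\xi$ and $\varphi-\xi$, where $\varphi=\varphi(t)$ is as in Lemma 3 and

$$\xi=\frac1r\sum_{l=1}^r\varepsilon_l\frac{w_{2l-1}-w_{2l}}2$$

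with independent signs $\varepsilon_l$. The guess outside $J$ is $g=(\varphi+\xi)/8$, and

$$\alpha(1+\omega|w_j-g|^2)=1+(1-\alpha)\{|g|^2-2\operatorname{Re}(\overline gw_j)\}.$$

The average of the expression in braces over $j\notin J$ equals

$$\frac{|\varphi+\xi|^2}{64}-\frac{|\varphi|^2-|\xi|^2}4\le-\frac7{32}|\varphi|^2+\frac9{32}|\xi|^2.$$

Each factor in $J$ has second moment $1/\alpha$. Using $1+x\le e^x$, we obtain

$$\mathrm E[|Z(t)|^2\mid J]\le\alpha^{-m}\exp\Big\{-\frac7{32}(1-\alpha)r|\varphi|^2+\frac9{32}r|\xi|^2\Big\}.$$

Identify $\mathbb C$ with $\mathbb R^2$, and let $\Gamma$ be an independent standard normal vector in $\mathbb R^2$. The inequality $\cosh x\le e^{x^2/2}$ yields

$$\mathrm Ee^{9r|\xi|^2/32}=\mathrm Ee^{(3/4)\sqrt r\langle\Gamma,\xi\rangle}\le\mathrm Ee^{9|\Gamma|^2/32}=16/7.$$

It follows that

$$\|Z(t)\|_{L^2}\le2\alpha^{-m/2}e^{-cm|\varphi(t)|^2}.$$

By Lemma 3 and Markov's inequality, the set $\{t>0:|\varphi(t)|\le m^{-1/4}\}$ has measure at most $4\pi/\log m$ under $t^{-2}dt$. Outside this set the exponential is at most $e^{-c\sqrt m}$. This proves (A.3).

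*High frequencies under rule (b′).* The $j$th factor has second moment $\alpha^{-1}\{1-(1-\alpha)\cos^2(tz_j)\}$. With $c_1=(1-\alpha)/2$, convexity gives

$$\alpha^{m/2}\|Z(t)\|_{L^2}\le e^{-c_1\sum_j\cos^2(tz_j)}\le\frac1m\sum_je^{-c_1m\cos^2(tz_j)}.$$

Integrate one summand against $t^{-2}dt$ over $t>1/2$. The range $t|z_j|\le1$ contributes at most $2e^{-c_1m\cos^21}$. The remaining range contributes

$$|z_j|\int_1^\infty x^{-2}e^{-c_1m\cos^2x}\,dx\le Cm^{-1/2},$$

because the integral of the exponential over one period is at most $Cm^{-1/2}$. This proves (A.3). ∎

**Lemma 5:** *Suppose that the $V^{(i)}$ in (4.1) are independent copies of $V$, that $\theta^*\in\Theta$, and that for all $\theta\in\Theta$*

$$\langle\mathrm EV(\theta),\theta-\theta^*\rangle\le-\kappa\|\theta-\theta^*\|^2+\delta\|\theta-\theta^*\|,\qquad\mathrm E\|V(\theta)\|^2\le G.$$

*Then $\mathrm E\|\theta^{(i)}-\theta^*\|^2\le\kappa^{-2}\{\delta^2+4G/(i+1)\}$ for $i\ge1$.*

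*Proof of Lemma 5:* We follow the standard argument of [10]. Put $x_i=\mathrm E\|\theta^{(i)}-\theta^*\|^2-\delta^2/\kappa^2$. Projection does not increase the distance to $\theta^*$, and $\delta x\le\kappa x^2/2+\delta^2/(2\kappa)$. Expanding the square in (4.1) therefore gives

$$x_i\le\frac{i-1}{i+1}x_{i-1}+\frac{4G}{\kappa^2(i+1)^2}.$$

Induction yields $x_i\le4G/\{\kappa^2(i+1)\}$. ∎

*Proof of Theorem 1:* By Lemma 2, $b_0^2\Delta^2/(4\mathcal J)\ge c\alpha^{-q}/(qL_q)$. Lemma 1 gives all four bounds. ∎

*Proof of Theorem 2:* Condition on $(X,Y)$. By independence of the indicators and Lemma 4, the variables $s_l(\beta)$ and $a_l(\beta)$ have means $X_l(Y-X^{\mathrm T}\beta)$ and $X_l|Y-X^{\mathrm T}\beta|$. Hence $\mathrm EU(\beta)=\mathrm E[X\psi(Y-X^{\mathrm T}\beta)]$. Conditions (C1) and (C2) and the lower bound on the slopes of $\psi$ give

$$\langle\mathrm EU(\beta),\beta-\beta_0\rangle\le-\kappa\|\beta-\beta_0\|^2.$$

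For $\|\beta\|\le B'$ we have $b^2\mathrm E(y^2+m^2)\le Cq$. Since $m\ge q/4$, Lemma 4 gives

$$\mathrm Ea_l^2\le C\alpha^{-q}\Big\{\frac1{qL_q}+qe^{-cq}\Big\}\le\frac{C\alpha^{-q}}{qL_q}.\tag{A.4}$$

A direct calculation gives

$$\mathrm Es_l^2\le\alpha^{-1}\{\mathrm E(Y-X^{\mathrm T}\beta)^2+\omega\|\beta\|^2\}\le Cq.\tag{A.5}$$

Every fixed power of $q$ is at most a constant times $\alpha^{-q}/(qL_q)$. For heterogeneous errors, the theorem thus follows from Lemma 5 with $\delta=0$ and $G=C\alpha^{-q}/L_q$.

For homogeneous errors, let $\beta^*$ be $\beta_0$ with $\mathrm E\epsilon$ added to its intercept. Then $\|\beta^*\|\le B+\sigma$ and $\mathrm Es(\beta)=\mathrm E[XX^{\mathrm T}](\beta^*-\beta)$. Lemma 5 and (A.5) give

$$\mathrm E\|\overline\beta_{-1}-\beta_{0,-1}\|^2\le Cq^2/N.$$

Condition on this first stage. The mean of $U_1(\theta,\overline\beta_{-1})$ differs from $\mathrm E\psi(\epsilon+\beta_{0,1}-\theta)$ by at most $\delta=2\sqrt d\,\|\overline\beta_{-1}-\beta_{0,-1}\|$. Apply Lemma 5 with $\theta^*=\beta_{0,1}$ and $G=C\alpha^{-q}/(qL_q)$. The total risk is at most $C\{q^3+\alpha^{-q}/(qL_q)\}/N\le Cv_q/N$. ∎

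*Proof of Theorem 3:* Let $C_q$ denote constants that may also depend on $q$. Condition on the fitted probabilities and on $(X,Y)$. After thinning, entry $j$ is retained with probability $\alpha(1+\eta_j)$, where $|\eta_j|\le\eta\le1/\alpha$. The likelihood ratio of the indicators with respect to independent Bernoulli($\alpha$) variables is

$$\prod_j\Big\{1+\eta_j\frac{R_j-\alpha}{1-\alpha}\Big\}=1+\sum_j\eta_j\frac{R_j-\alpha}{1-\alpha}+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C_q\eta^2.$$

Second moments therefore grow by a factor of at most $1+C_q\eta$.

Let $\mathrm E_0$ denote expectation under the Bernoulli($\alpha$) law, and let $Q$ be $s_l$ or $a_l$. The linear term changes the mean of $Q$ by

$$\sum_j\eta_j\{\mathrm E_0Q-\mathrm E_0[Q\mid R_j=0]\}.$$

Setting $R_j=0$ in (2.3) replaces one factor by $g_j$. This equals one at low frequencies and has modulus at most one elsewhere. Thus $|\mathrm E_0[\widehat H\mid R_j=0]|\le|y|+m+3$. By (2.6), each difference in braces is then at most $C(|Y|+\sqrt q)$ in absolute value.

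Since $\mathrm E|Y|\le C\sqrt q$, the mean vectors of $s$ and $U$ change in norm by at most $Cq^2\eta+C_q\eta^2$. Add this quantity to $\delta$ in each application of Lemma 5 in the proof of Theorem 2. Given the fitted probabilities, the risk is at most

$$Cv_q(1+C_q\eta)/N+Cq^5\eta^2+C_q\eta^4.$$

Finally, $\mathrm E\eta\to0$, $N\mathrm E\eta^2\le\sqrt A$ and $N\mathrm E\eta^4\to0$, uniformly over the subclass. ∎
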